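\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\dist}{D}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\ran}{ran}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the convergence rate of stationary frugal splitting methods:\\
with at most one nonsmooth convex term,\\ robust convergence forces the rate $1/N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study all splitting methods with constant scalar coefficients and finite memory that use each term of a sum of convex functions once per iteration, through a proximal or a gradient step. The Douglas--Rachford splitting (DRS) method is the basic example. Suppose that the fixed points of such a method encode solutions, and that its steps tend to zero on every solvable instance in Hilbert space, even when the smoothness constants are slightly enlarged. We prove that if at most one term is nonsmooth, this qualitative property already implies that the residual and the objective error of the last iterate are $O(1/N)$, uniformly over instances and dimensions. No nonexpansiveness or Lyapunov function is assumed, and the constant is not explicit. The order $1/N$ is exact for every such method. With two nonsmooth terms, none of them has a worst-case residual of smaller order than $1/\sqrt N$. For at most one nonsmooth term, we also show that the time needed to halve the distance to the fixed points is proportional to the error bound modulus, and we determine the exact leading constant of the objective error when the method is Fej\'er monotone.
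\end{abstract}

\noindent\textbf{Key words:} Douglas--Rachford splitting method, frugal splitting, last-iterate convergence rate, error bound.

\section{Introduction}\label{sec:intro}
We consider the convex optimization problem
\begin{equation}\label{P}
\min_{x\in\cH}\ F(x)=f_1(x)+\dots+f_m(x),
\end{equation}
where $\cH$ is $\R^n$ or $\ell^2$, and each $f_i$ is closed, proper, convex and $L_i$-smooth. The value $L_i=\infty$ means that no smoothness is required of $f_i$. We write $\cF(L)$ for the class of these instances, where $L=(L_1,\dots,L_m)\in(0,\infty]^m$. An instance is \emph{solvable} if $0\in\sum_i\partial f_i(x)$ for some $x$.

The best known splitting method for $m=2$ is the Douglas--Rachford splitting (DRS) method \cite{LM}. Abbaszadehpeivasti and Zamani \cite{AZ} showed that the worst-case residual of the unrelaxed method, which is of order $1/\sqrt N$ after $N$ iterations, is attained by two lines in the plane. They then asked which structure improves this order. Guided by performance estimation \cite{DT,THG}, they conjectured bounds of order $1/N$ for the residual and for the objective error when one of the two terms is smooth and the parameters lie in certain ranges.

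Bounds of this order have been obtained one method and one parameter range at a time. For unrelaxed DRS with stepsize $\gamma$, Davis and Yin \cite{DY17} proved them when $\gamma L_2$ is below a threshold close to $1.247$. Liu and Hu \cite{LH} recently found the exact objective bound for $\gamma L_2\le 15/7$ and $N\geq2$, and treated relaxation factors in $[15/16,25/16]$ for $\gamma L_2\le 2\sqrt2-1$. The general theory of averaged operators gives only $o(1/\sqrt N)$ for the residual \cite{DY16}, and it does not cover methods with large momentum. Computer-aided Lyapunov analysis \cite{LRP,UBTG} covers such methods, but it gives a rate only if a certificate of a prescribed form exists.

We show that the order of the rate does not depend on the method at all. Our setting is Algorithm~\ref{alg}, the usual state-space form \cite{LRP,UBTG} of a stationary \emph{frugal} method, that is, one that evaluates each term once per iteration \cite{Ryu,MBG}. Real matrices act on tuples of vectors of $\cH$ by forming linear combinations.

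\begin{algorithm}[ht]
\caption{A stationary frugal splitting method}\label{alg}
\textbf{Parameters:} matrices $E\in\R^{d\times d}$, $Q\in\R^{d\times m}$, $P\in\R^{m\times d}$ and $\Gamma\in\R^{m\times m}$. The matrix $\Gamma$ is lower triangular for some ordering of the indices, $\Gamma_{ii}\ge0$, and $\Gamma_{ii}>0$ if $L_i=\infty$.

\textbf{Inputs:} an instance in $\cF(L)$ and an initial state $w^0\in\cH^d$.

For $k=0,1,2,\dots$:
\begin{enumerate}[label=\roman*)]
\item Find $x^k,u^k\in\cH^m$ with $x^k=Pw^k-\Gamma u^k$ and $u_i^k\in\partial f_i(x_i^k)$ for all $i$.
\item Set $w^{k+1}=Ew^k-Qu^k$ and output $y^k=x_1^k$.
\end{enumerate}
\end{algorithm}

Step i) has a unique solution, computed one index at a time: by a proximal step with stepsize $\Gamma_{ii}$ if $\Gamma_{ii}>0$, and by a gradient evaluation otherwise. We write the method as $w^{k+1}=Tw^k$ and denote the set of fixed points of $T$ by $W^\star$. For example, DRS with stepsize $\gamma$ and relaxation factor $\lambda$ is
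\begin{equation}\label{DRS}
x_2=w-\gamma u_2,\qquad x_1=w-2\gamma u_2-\gamma u_1,\qquad Tw=w-\lambda\gamma(u_1+u_2).
\end{equation}
The methods of Davis and Yin \cite{DY3}, Ryu \cite{Ryu} and Malitsky and Tam \cite{MT}, the proximal heavy-ball method, and their versions with any finite number of constant momentum terms also have this form.

We make two assumptions on the method. The first says that fixed points encode solutions. The second says that the method converges in a weak sense, with some margin in the smoothness constants; this is the robust convergence of the title.

\begin{assumption}\label{A1}
If $(w,u)\in\R^d\times\R^m$ and $w=Ew-Qu$, then the entries of $Pw-\Gamma u$ are equal and $\sum_iu_i=0$.
\end{assumption}

\begin{assumption}\label{A2}
There is $\theta>1$ such that $\|w^{k+1}-w^k\|\to0$ for every solvable instance in $\cF(\theta L)$ on $\ell^2$ and every initial state.
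\end{assumption}

Assumption~\ref{A2} asks for no rate, no uniformity and no boundedness of the iterates. The margin is automatic if the method converges for all convex functions, or under a strict stepsize condition such as $\gamma L_i<2$. The use of $\ell^2$ does matter in our proof; it is met by any convergence argument that does not depend on the dimension.

Our main result, Theorem~\ref{thm:main}, states that these two assumptions imply last-iterate bounds of order $1/N$ when at most one $L_i$ is infinite. The key step shows that every such method is a descent method for $F$, up to terms of the size of the squared residual. If it were not, we could superpose time shifts of bad trajectories and obtain a solvable instance on which the method moves forever at constant speed. Superposition of shifts is a known device in robust control \cite{MeT}, and it was used in \cite{GTD} to symmetrize cycles of the heavy-ball method. The trajectory we obtain need not be periodic or bounded, and the margin $\theta$ is what lets us attach a minimizer to it.

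Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:sub} proves the main theorem and the lower bounds. Section~\ref{sec:lin} treats linear convergence under an error bound. Section~\ref{sec:comp} determines the leading constant of the objective error for Fej\'er monotone methods, and applies the results to methods with momentum.

\section{Terminology and notation}\label{sec:notation}
We follow \cite{BC} for convex analysis. Products of Hilbert spaces carry the usual Hilbert norm, $\one$ is the vector of ones, and $\dist_S$ is the distance function of a set $S$. We write $F^\star=\min F$. An instance on $\R^n$ is regarded as an instance on $\ell^2$ that depends on $n$ coordinates only.

A convex function is $L$-smooth, for $L<\infty$, if it has an $L$-Lipschitz gradient. We use the convention $1/\infty=0$. The following interpolation result is due to \cite{THG} for finite families; see \cite{ALM} for arbitrary ones. We recall the short argument.

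\begin{lemma}\label{lem:interp}
Let $L\in(0,\infty]$ and let $(x^j,u^j,\varphi^j)$ be a nonempty family in $\cH\times\cH\times\R$. There is a closed proper convex $L$-smooth function $f$ with $f(x^j)=\varphi^j$ and $u^j\in\partial f(x^j)$ for all $j$ if and only if
\begin{equation}\label{interp}
\varphi^j-\varphi^k-\ip{u^k}{x^j-x^k}\ge\tfrac1{2L}\|u^j-u^k\|^2\qquad\text{for all }j,k.
\end{equation}
\end{lemma}
\begin{proof}
Necessity is standard. For sufficiency, put $q^j=x^j-u^j/L$ and $\psi^j=\varphi^j-\|u^j\|^2/(2L)$. Then \eqref{interp} reads $\psi^j\ge\psi^k+\ip{u^k}{q^j-q^k}$. So $\psi=\sup_k\{\psi^k+\ip{u^k}{\cdot-q^k}\}$ has value $\psi^j$ and subgradient $u^j$ at $q^j$. Take $f=\psi$ if $L=\infty$, and $f=\min_q\{\psi(q)+\frac L2\|\cdot-q\|^2\}$ otherwise.
\end{proof}

Given a state $w$, let $x$ and $u$ be the vectors found in step i) of Algorithm~\ref{alg}. We set
\begin{gather*}
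v=(w,u),\qquad G=w-Tw=(I-E)w+Qu,\qquad r=\|G\|,\\
y=x_1,\qquad g=\sum_{i=1}^m u_i,\qquad
\Phi=\sum_{i=1}^m\big(f_i(x_i)+\ip{u_i}{y-x_i}\big).
\end{gather*}
Along a trajectory these are written $v^k,G^k,r_k,y^k,g^k,\Phi_k$. Primes and stars refer to states $w'$ and $w^\star\in W^\star$.

The letters $C$ and $c$ denote positive constants that depend only on the method and on $L$; they may change from line to line. A \emph{linear function} of some vectors is a linear combination of their components with real coefficients that depend only on the method. Since proximal mappings and the gradients involved are Lipschitz, so is $w\mapsto u$, and hence
\begin{equation}\label{lip}
\|v^{k+1}-v^k\|\le Cr_k,\qquad r_{k+1}\le Cr_k,\qquad r_0\le C\|w^0-w^\star\|.
\end{equation}

\section{Sublinear convergence of frugal splitting methods}\label{sec:sub}
In this section, we prove the following theorem and then show that it is sharp. The order of evaluation is arbitrary, so there is no loss in giving the index $1$ to the term that may be nonsmooth.

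\begin{theorem}\label{thm:main}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $L_2,\dots,L_m$ be finite. There is a constant $K$, depending only on the method and on $L$, such that for every solvable instance in $\cF(L)$, every $w^0$ and every $N\ge1$,
\begin{align}
\|Tw^N-w^N\|+\dist_{\partial F(y^N)}(0)&\le K\min\Big\{\frac{\dist_{W^\star}(w^0)}{N},\ \|Tw^0-w^0\|\Big\},\label{main1}\\
F(y^N)-F^\star&\le K\,\frac{\dist_{W^\star}(w^0)^2}{N}.\label{main2}
\end{align}
On each fixed trajectory both left-hand sides are $o(1/N)$, and $y^N$ converges weakly to a minimizer of $F$.
\end{theorem}

The proof needs some preparation.

\subsection{The underlying subgradient step}
We first show that a suitable combination $z$ of the state variables takes a step along $-g$ with a constant positive stepsize $\eta$. This holds for any number of nonsmooth terms.

\begin{lemma}\label{lem:lin}
Let Assumptions~\ref{A1} and~\ref{A2} hold. Then $E^k$ converges to the projection $\Pi$ onto $\ker(I-E)$ along $\ran(I-E)$, and there are $\eta>0$ and $e,\ell\in\R^d$ with
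\[
P\Pi=\one\ell^T,\qquad \Pi Q=\eta\,e\one^T,\qquad Ee=e,\qquad \ell^TE=\ell^T,\qquad \ell^Te=1 .
\]
Moreover, with $z=\ell^Tw$, the following statements hold.
\begin{enumerate}[label=\roman*)]
\item $z^{k+1}=z^k-\eta g^k$ and $\Pi(w^k-w^0)=e\,(z^k-z^0)$.
\item $g$ and $x_i-y$ are linear functions of $G$.
\item $(I-\Pi)w$ and $x_i-z$ are linear functions of $(G,u)$.
\item If $\bar x\in\cH$ and $\sum_iu_i=0$, there is $w$ with $(I-E)w+Qu=0$, $Pw-\Gamma u=\one\bar x$ and $\Pi w=e\,\ell^Tw$. In particular, every solution is the output of a fixed point.
\end{enumerate}
\end{lemma}
\begin{proof}
We apply Assumption~\ref{A2} to instances on $\R$. Taking all $f_i=0$ gives $E^k(I-E)\to0$. So the eigenvalue $1$, if present, is semisimple and all others lie in the open unit disc. Thus $E^k\to\Pi$. Assumption~\ref{A1} applied to $(\Pi w,0)$ gives $P\Pi=\one\ell^T$ for some $\ell$, and then $\ell^TE=\ell^T\Pi=\ell^T$.

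Next take $f_i(x)=u_ix$ with $\sum_iu_i=0$. Here $G^k=E^kG^0\to\Pi Qu$, so $\Pi Qu=0$. Hence $\Pi Q=b\one^T$ for some $b\in\ker(I-E)$. With $\eta=\ell^Tb$ we get $z^{k+1}=z^k-\eta g^k$.

By Assumption~\ref{A1}, the linear forms $g$ and $x_i-y$ in $(w,u)$ vanish on the kernel of $(w,u)\mapsto G$. This proves ii). Statement iii) follows from $(I-E)w=G-Qu$ and $x-\one z=P(I-\Pi)w-\Gamma u$.

We now show that $\eta>0$, using instances with $f_2=\dots=f_m=0$. Take $f_1(x)=\frac\varepsilon2(x-1)^2$ with $\varepsilon>0$ small, and $w^0=0$. Since $G^k\to0$, we have $u_1^k=g^k\to0$. So $x_1^k\to1$, and $z^k\to1$ by iii). As $z^0=0$, it follows that $\eta\ne0$. Suppose that $\eta<0$. For $\zeta>1$, put $u=(1,0,\dots,0)^T$ and $w=-(\zeta I-E)^{-1}Qu\neq0$. Then $Ew-Qu=\zeta w$, and
\[
(Pw-\Gamma u)_1=-\frac{\eta}{\zeta-1}+O(1)\qquad\text{as }\zeta\downarrow1 .
\]
Call this number $a$; it tends to $+\infty$. For $\zeta$ close to $1$, the function $f_1(x)=x^2/(2a)$ is admissible and has the trajectory $\zeta^kw$. This contradicts Assumption~\ref{A2}. So $\eta>0$, and $e=b/\eta$ has the stated properties, including i).

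Finally, if $\sum_iu_i=0$ then $\Pi Qu=0$, so $(I-E)w=-Qu$ has a solution with $\Pi w=0$. The entries of $Pw-\Gamma u$ are equal by ii), and $Pe=\one$. Adding $e\,h$ to $w$, for a suitable $h\in\cH$, proves iv).
\end{proof}

When at most one term is nonsmooth, $g$ behaves like a subgradient at $z$, with an error that is quadratic in the residual.

\begin{lemma}\label{lem:sub}
Under the assumptions of Theorem~\ref{thm:main}, any two states $w,w'$ of any instance in $\cF(L)$ satisfy
\begin{gather}
\Phi'\ge\Phi+\ip{g}{z'-z}+c\|u'-u\|^2-C(r^2+r'^2),\label{star}\\
0\le F(y)-\Phi\le Cr^2,\qquad \dist_{\partial F(y)}(0)\le Cr.\label{FPhi}
\end{gather}
\end{lemma}
\begin{proof}
Let $B_i=f_i(x_i')-f_i(x_i)-\ip{u_i}{x_i'-x_i}$. The definition of $\Phi$ gives
\begin{equation}\label{ident}
\Phi'-\Phi-\ip{g}{y'-y}=\sum_iB_i+\sum_i\ip{u_i'-u_i}{y'-x_i'}.
\end{equation}
By Lemma~\ref{lem:lin} ii), the last sum is at least $-Cr'\|u'-u\|$. By ii) and iii), replacing $y'-y$ by $z'-z$ changes the left-hand side by at most $Cr(r+r'+\|u'-u\|)$. We have $B_1\ge0$ and $B_i\ge\|u_i'-u_i\|^2/(2L_i)$ for $i\ge2$. In addition, $u_1'-u_1=g'-g-\sum_{i\ge2}(u_i'-u_i)$. Therefore $\sum_iB_i\ge2c\|u'-u\|^2-C(r^2+r'^2)$, and \eqref{star} follows from Young's inequality.

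For \eqref{FPhi}, note that $0\le F(y)-\Phi\le\sum_{i\ge2}\frac{L_i}2\|y-x_i\|^2$ and that $g+\sum_{i\ge2}(\nabla f_i(y)-\nabla f_i(x_i))$ belongs to $\partial F(y)$.
\end{proof}

\subsection{Convergence implies descent}
The error in \eqref{star} is as large as the decrease one hopes to gain in a step, so Lemma~\ref{lem:sub} alone gives no convergence. The next proposition is where Assumption~\ref{A2} is used in full.

\begin{proposition}\label{prop:descent}
Under the assumptions of Theorem~\ref{thm:main}, there is $\kappa\ge1$ such that every trajectory of every instance in $\cF(L)$ satisfies
\begin{equation}\label{descent}
\sum_{k=a}^{b-1}r_k^2\le\kappa(\Phi_a-\Phi_b)+\kappa^2(r_a^2+r_b^2),\qquad 0\le a\le b.
\end{equation}
\end{proposition}
\begin{proof}
Suppose not. For each integer $\kappa\ge1$, choose a trajectory that violates \eqref{descent}. We may take $a=0$ and $b=n\ge1$. The trajectory is not constant. Replacing $f_i$ by $s^2f_i(\cdot/s)$ multiplies it by $s$ and preserves the class, so we may assume that $\sum_{k<n}r_k^2=1$. By \eqref{lip} and \eqref{star} in both directions, $|\Phi_k-\Phi_{k+1}|\le Cr_k^2$. Hence $|\Phi_0-\Phi_n|\le C$, and the violated inequality gives
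\begin{equation}\label{viol}
\Phi_0-\Phi_n<\frac1\kappa,\qquad r_0^2+r_n^2<\frac{1+C\kappa}{\kappa^2}.
\end{equation}

\emph{Step 1: a trajectory with stationary increments.}
For fixed $j,k\geq0$, we call each of the following a \emph{local quantity} of a trajectory:
\begin{itemize}
\item the inner product of a component of $v^{j+1}-v^j$ and a component of $v^{k+1}-v^k$;
\item $B_i(j,k)=f_i(x_i^j)-f_i(x_i^k)-\ip{u_i^k}{x_i^j-x_i^k}$;
\item $\Phi_k-\Phi_{k+1}$.
\end{itemize}
For a local quantity $q$, let $q[\tau]$ be its value on the trajectory started at $w^\tau$. By \eqref{lip} and $0\le B_i(j,k)\le\ip{u_i^j-u_i^k}{x_i^j-x_i^k}$, we have $|q[\tau]|\le C_qr_\tau^2$, with $C_q$ independent of the trajectory.

Fix $\tau\in\{0,\dots,n-1\}$. Let $\hat v=(\hat w,\hat u)$ be the orthogonal projection of $v^\tau$ onto the kernel of $(w,u)\mapsto(I-E)w+Qu$. Then $\|v^\tau-\hat v\|\le Cr_\tau$. By Assumption~\ref{A1}, $\sum_i\hat u_i=0$ and $P\hat w-\Gamma\hat u=\one\hat x$ for some $\hat x$. The sequence $(v^{\tau+k}-\hat v)_{k\ge0}$ is a trajectory for the functions
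\[
f_{i,\tau}=f_i(\cdot+\hat x)-\ip{\hat u_i}{\cdot}+\text{const},
\]
and its local quantities are the numbers $q[\tau]$. We choose the constants so that $f_{i,\tau}(x_i^\tau-\hat x)=0$.

Now run these $n$ trajectories side by side. The result is a trajectory on $\cH^n$ for the separable functions $(h_0,\dots,h_{n-1})\mapsto\sum_\tau f_{i,\tau}(h_\tau)$, which form an instance in $\cF(L)$. Its initial pair $(w,u)$ has norm at most $C$, and its initial residual is $1$. By \eqref{lip} and convexity, its vectors and function values at any fixed time are bounded independently of $\kappa$. Its local quantities are the sums $\sum_{\tau<n}q[\tau]$. Shifting time by one changes such a sum by $q[n]-q[0]$, which tends to zero as $\kappa\to\infty$ by \eqref{viol}. The decrease of $\Phi$ in its first step is $\Phi_0-\Phi_n<1/\kappa$.

By a diagonal argument, all function values and all inner products between components of these trajectories converge along a subsequence of $\kappa$. The limiting Gram matrix is realized by vectors in $\ell^2$. The linear relations of Algorithm~\ref{alg} and the inequalities \eqref{interp} pass to the limit. So Lemma~\ref{lem:interp} gives an instance in $\cF(L)$ on $\ell^2$ and a trajectory such that
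\begin{equation}\label{stat}
r_k=1,\qquad\Phi_k\le\Phi_{k+1},\qquad\text{local quantities are invariant under time shifts.}
\end{equation}
From now on all symbols refer to this trajectory. Its instance need not be solvable. We will change the instance, without changing the trajectory, so that it becomes solvable.

\emph{Step 2: the trajectory has no drift.}
By \eqref{star} and \eqref{stat}, $\ip{g^k}{z^0-z^k}+c\|u^k-u^0\|^2\le C$. We sum over $k<t$ and use
$2\eta\ip{g^k}{z^0-z^k}=\|z^{k+1}-z^0\|^2-\|z^k-z^0\|^2-\eta^2\|g^k\|^2$. This gives
\begin{equation}\label{diff}
\|z^t-z^0\|^2+\sum_{k<t}\|u^k-u^0\|^2\le Ct.
\end{equation}
For all $j$ and $k$, stationarity gives $\|u^j-u^0\|=\|u^{j+k}-u^k\|\le\|u^{j+k}-u^0\|+\|u^k-u^0\|$. Averaging over $k<j$ and using \eqref{diff} shows that $(u^k)$ is bounded. Lemma~\ref{lem:lin} i) and iii) now give
\begin{equation}\label{sqrt}
\|w^t-w^0\|+\|x^t-x^0\|=O(\sqrt t).
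\end{equation}

\emph{Step 3: centering.}
By \eqref{stat}, there is a linear isometry $U$, on the closed span of the components of the increments, that maps each component of $v^{k+1}-v^k$ to the same component of $v^{k+2}-v^{k+1}$. Fix $i$ and put $h=u_i^1-u_i^0$. The sums $s^t=\sum_{k<t}U^kh=u_i^t-u_i^0$ are bounded, and their means $\bar s^t=\frac1t\sum_{k<t}s^k$ satisfy $(I-U)\bar s^t=h-s^t/t$. Taking a weak cluster point, we find $\xi_i$ with $h=(U-I)\xi_i$. We may take $\xi_i$ orthogonal to $\ker(I-U)$. Then
\[
u_i^k=\bar u_i+\xi_i^k,\qquad\text{where }\bar u_i=u_i^0-\xi_i,\quad\xi_i^k=U^k\xi_i .
\]
The norm $\sigma_i=\|\xi_i^k\|$ does not depend on $k$, and $\frac1t\sum_{k<t}\xi_i^k\to0$ by the mean ergodic theorem. By \eqref{diff},
\[
\sum_i\bar u_i=\lim_{t\to\infty}\frac1t\sum_{k<t}g^k=\lim_{t\to\infty}\frac{z^0-z^t}{\eta t}=0 .
\]
Let $\varphi_i=f_i-\ip{\bar u_i}{\cdot}$, so that $\xi_i^k\in\partial\varphi_i(x_i^k)$. The difference
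\[
\varphi_i(x_i^{k+1})-\varphi_i(x_i^k)=B_i(k+1,k)+\ip{U^k\xi_i}{U^k(x_i^1-x_i^0)}
\]
does not depend on $k$. On the other hand, convexity and \eqref{sqrt} give $|\varphi_i(x_i^t)-\varphi_i(x_i^0)|\le\sigma_i\|x_i^t-x_i^0\|=O(\sqrt t)$. So the difference is zero. After adding constants, $\varphi_i(x_i^k)=0$ for all $i$ and $k$, and \eqref{interp} becomes
\begin{equation}\label{level}
\ip{\xi_i^k}{x_i^k-x_i^j}\ge\frac{\|\xi_i^k-\xi_i^j\|^2}{2L_i}=\frac{\sigma_i^2-\ip{\xi_i^k}{\xi_i^j}}{L_i}.
\end{equation}

\emph{Step 4: attaching a minimizer.}
Put $\bar x_i^t=\frac1t\sum_{j<t}x_i^j$. By Lemma~\ref{lem:lin} ii), $\bar x_i^t-\bar x_1^t$ is a linear function of $(w^0-w^t)/t$, so it tends to zero by \eqref{sqrt}. Averaging \eqref{level} over $j<t$ gives, for all $k$,
\[
\ip{\xi_i^k}{x_i^k-\bar x_1^t}\ge\frac{\sigma_i^2}{L_i}-\frac{\sigma_i}{L_i}\Big\|\frac1t\sum_{j<t}\xi_i^j\Big\|-\sigma_i\|\bar x_i^t-\bar x_1^t\| .
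\]
The right-hand side does not depend on $k$. It is zero if $\sigma_i=0$, and also if $L_i=\infty$, because then $i=1$. In the remaining cases it tends to $\sigma_i^2/L_i>\sigma_i^2/(\theta L_i)$. Hence, for a large enough $t$, the point $x^\star=\bar x_1^t$ satisfies
\[
\ip{\xi_i^k}{x_i^k-x^\star}\ge\frac{\sigma_i^2}{\theta L_i}\qquad\text{for all }i\text{ and }k.
\]
It follows that the triples $(x_i^k,\xi_i^k,0)$, $k\ge0$, together with $\big(x^\star,0,-\sigma_i^2/(2\theta L_i)\big)$, satisfy \eqref{interp} with constant $\theta L_i$. Let $\hat\varphi_i$ interpolate them. The functions $\hat\varphi_i+\ip{\bar u_i}{\cdot}$ form an instance in $\cF(\theta L)$, and $x^\star$ solves it since $\sum_i\bar u_i=0$. They have the subgradients $u_i^k$ at the points $x_i^k$, so Algorithm~\ref{alg} generates the same trajectory on this instance. As $r_k=1$ for all $k$, this contradicts Assumption~\ref{A2}.
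\end{proof}

\subsection{The last iterate}
Descent controls the residual only on average, and the residual need not be monotone. To reach the last iterate we imitate a property of convex gradient flows, namely that the objective value is a convex function of time \cite{Brezis}. In our setting this survives as an approximate Hermite--Hadamard inequality. The next lemma shows that this is enough. Its proof compares averages over growing suffixes, in the spirit of \cite{SZ}.

\begin{lemma}\label{lem:scalar}
Let $(V_k)_{k\ge0}$ be nonnegative and nonincreasing, and put $\delta_k=V_k-V_{k+1}$. Suppose that, for some $M\ge1$,
\begin{equation}\label{HH}
2\sum_{k=a}^{b-1}V_k\le(b-a)(V_a+V_b+M\delta_a+M\delta_b)+M(V_a-V_b),\qquad0\le a<b.
\end{equation}
If $\sum_{k<b}(V_k-V_b)\le\sigma b^2$ for all $b>N$, then $\delta_N\le M'\sigma$, where $M'$ depends only on $M$.
\end{lemma}
\begin{proof}
In this proof $C$ depends only on $M$. Fix $b>N$. For $0\le j\le b$ put
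\[
Z_j=V_{b-j}-V_b,\qquad S_j=Z_1+\dots+Z_j,\qquad Y_j=S_j+MZ_j,\qquad J=j+3M.
\]
For $j\geq1$ we have $Y_j-Y_{j-1}=Z_j+M\delta_{b-j}\ge Z_j$. So \eqref{HH} with $a=b-j$ gives
\[
2Y_j\le j(Y_j-Y_{j-1})+3MZ_j+Mj\delta_b\le J(Y_j-Y_{j-1})+MJ\delta_b .
\]
We rearrange and divide by $J(J-1)(J-2)$ to obtain
\[
\frac{Y_{j-1}}{(J-1)(J-2)}\le\frac{Y_j}{J(J-1)}+M\delta_b\Big(\frac1{J-2}-\frac1{J-1}\Big).
\]
Summing from $j+1$ to $b$ and using $Y_b\le(1+M)S_b\le(1+M)\sigma b^2$, we get
\[
S_j\le Y_j\le(1+M)\sigma J^2+MJ\delta_b\le C(j^2\sigma+j\delta_b),\qquad1\le j\le b.
\]
Let $i=b-N$. If $i\le N$, then $iZ_i\le S_{2i}$, and so $Z_i\le C(i\sigma+\delta_b)$. If $i>N$, then $Z_i\le S_b\le4i^2\sigma$. In both cases, the numbers $X_i=V_N-V_{N+i}$ satisfy $X_i\le C(i^2\sigma+X_{i+1}-X_i)$. With $\rho=C/(C+1)<1$, this says that
\[
X_i\le\rho\,(i^2\sigma+X_{i+1})\qquad\text{for all }i\ge1 .
\]
Since $(X_i)$ is bounded, iteration gives $\delta_N=X_1\le\sigma\sum_{i\ge1}i^2\rho^i$.
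\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $w^\star\in W^\star$ and let $R=\|w^0-w^\star\|$. Note that $\Phi^\star=F^\star$. With $\kappa$ from Proposition~\ref{prop:descent}, define
\[
V_a=\sup_{b\ge a}\Big\{\Phi_b-F^\star-\kappa r_b^2+\frac1\kappa\sum_{k=a}^{b-1}r_k^2\Big\}.
\]
Then
\begin{equation}\label{V}
|V_k-(\Phi_k-F^\star)|\le\kappa r_k^2,\qquad\delta_k:=V_k-V_{k+1}\ge\frac{r_k^2}\kappa,\qquad V_k\ge0 .
\end{equation}
Indeed, the first relation follows from \eqref{descent} and the choice $b=a$. The second follows by restricting the supremum to $b>a$. For the third, let $b\to\infty$ and use $r_b\to0$ and $\Phi_b\ge F^\star-Cr_b^2$.

\emph{Objective error.} By \eqref{star} with $w'=w^\star$,
\begin{equation}\label{fejer}
\Phi_k-F^\star+c\|u^k-u^\star\|^2\le\ip{g^k}{z^k-z^\star}+Cr_k^2
\le\frac{\|z^k-z^\star\|^2-\|z^{k+1}-z^\star\|^2}{2\eta}+Cr_k^2 .
\end{equation}
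The first inequality at $k=0$ and \eqref{lip} give $V_0\le CR^2$. Hence $\sum_kr_k^2\le\kappa V_0\le CR^2$. Summing \eqref{fejer} and using \eqref{V}, we obtain
\begin{equation}\label{sumV}
\sum_{k\ge0}\big(V_k+\|u^k-u^\star\|^2\big)\le CR^2 .
\end{equation}
Since $V$ is nonincreasing, $V_N\le CR^2/N$ and $V_N=o(1/N)$. By \eqref{FPhi} and \eqref{V}, $F(y^N)-F^\star\le V_N+Cr_N^2\le CV_N$. This proves the claims about the objective.

\emph{Residual.} As $\eta g^k=z^k-z^{k+1}$, the sum $\sum_{k=a}^{b-1}\ip{g^k}{z^a+z^b-z^k-z^{k+1}}$ telescopes to zero. Thus
\[
\sum_{k=a}^{b-1}\ip{g^k}{z^a+z^b-2z^k}=-\eta\sum_{k=a}^{b-1}\|g^k\|^2 .
\]
We apply \eqref{star} with $w=w^k$, once with $w'=w^a$ and once with $w'=w^b$, and sum over $a\le k<b$. This gives
\[
2\sum_{k=a}^{b-1}\Phi_k\le(b-a)\big(\Phi_a+\Phi_b+Cr_a^2+Cr_b^2\big)+C\sum_{k=a}^{b-1}r_k^2 .
\]
By \eqref{V}, the sequence $V$ therefore satisfies \eqref{HH} with a constant $M$ that depends only on the method and $L$. By \eqref{sumV}, Lemma~\ref{lem:scalar} applies with $\sigma=CR^2/N^2$, and so $r_N^2\le\kappa\delta_N\le CR^2/N^2$. Applied to the tail of $V$ that starts at $\lfloor N/2\rfloor$, the lemma gives $r_N^2\le CN^{-2}\sum_{k\ge\lfloor N/2\rfloor}V_k=o(N^{-2})$.

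To compare $r_N$ with $r_0$, put $X_b=V_0-V_b$ for $b\geq1$. By \eqref{star} with $w=w^0$ and $w'=w^b$, and by \eqref{V},
\[
X_b\le C\Big(r_0\sum_{k<b}r_k+r_0^2+r_b^2\Big)\le C\big(r_0\sqrt{bX_b}+r_0^2+\delta_b\big).
\]
Hence $X_b\le C(br_0^2+X_{b+1}-X_b)$. Iterating as at the end of the proof of Lemma~\ref{lem:scalar} gives $X_b\le Cbr_0^2$. So that lemma also applies with $\sigma=Cr_0^2$, and $r_N\le Cr_0$. Together with \eqref{FPhi}, and after minimizing over $w^\star$, this proves \eqref{main1}.

\emph{Weak convergence.} Any minimizer $y^\star$ is the output of some $w^\star\in W^\star$. By \eqref{fejer}, \eqref{V} and $\sum_kr_k^2<\infty$, the sequence $\|z^k-z^\star\|$ converges. By Lemma~\ref{lem:lin} iii) and \eqref{sumV}, $(y^k-y^\star)-(z^k-z^\star)\to0$. So $\|y^k-y^\star\|$ converges. Every weak cluster point of $(y^k)$ minimizes $F$ by \eqref{main2}, and Opial's lemma \cite[Lemma 2.47]{BC} completes the proof.
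\end{proof}

The constant $\kappa$ comes from a compactness argument, and for this reason $K$ is not explicit.

\subsection{Lower bounds}
We next show that the order $1/N$ cannot be improved for any method. This is the easy direction; see \cite{AS} for related lower bounds for stationary methods.

\begin{proposition}\label{prop:lower}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $p\in\R^d$ satisfy $Ep=p$ and $\ell^Tp=1$; for instance, $p=e$. For every large $N$ there are an instance in $\cF(L)$ on $\R$ with $0\in W^\star$ and a state $w^0=p+O(1/N)$ such that
\[
\|Tw^N-w^N\|=\frac{\|e\|}{2N},\qquad F(y^N)-F^\star=\frac1{4\eta N}+O(N^{-2}).
\]
\end{proposition}
\begin{proof}
Let $s=1/(2\eta N)$ and $L'=\min\{1,L_1\}$. Take $f_2=\dots=f_m=0$ and the Huber function $f_1(x)=\min_q\{s|q|+\frac{L'}2(x-q)^2\}$, which equals $sx-s^2/(2L')$ for $x\ge s/L'$. Let $Q_1$ be the first column of $Q$, and choose $\bar w$ with $(I-E)\bar w=-(I-\Pi)Q_1$. Put
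\[
w^k=p-k\eta s\,e+s\bar w,\qquad u^k=(s,0,\dots,0)^T,\qquad0\le k\le N+1.
\]
Since $\Pi Q_1=\eta e$, we have $w^{k+1}=Ew^k-Qu^k$. Moreover, $(Pw^k-\Gamma u^k)_1=1-k\eta s+O(s)$, which exceeds $s/L'$ for all $k\le N$ when $N$ is large. So these are the iterates of the method, and $y^N=\frac12+O(s)$. The claims follow.
\end{proof}

The restriction to one nonsmooth term is necessary. The two lines that are the worst case for DRS in \cite[Theorem 2]{AZ} slow down every convergent method of our class. The argument is spectral, as is the lower bound of \cite{GPD} for smooth games.

\begin{theorem}\label{thm:two}
Let Assumptions~\ref{A1} and~\ref{A2} hold with $L_1=L_2=\infty$. There is $c>0$ such that, for every large $N$, the following holds. There are two lines through the origin of $\R^2$, with indicator functions $f_1$ and $f_2$, and a state $w^0\notin W^\star$ such that, with all other terms equal to zero,
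\[
\|Tw^N-w^N\|\ge\frac c{\sqrt N}\,\dist_{W^\star}(w^0).
\]
\end{theorem}
\begin{proof}
Let the first line $\Lambda$ be the horizontal axis, and let the second make an angle $\phi$ with it. The operator $T$ is linear. By Lemma~\ref{lem:lin} i), it preserves the subspace of states with $\Pi w=e\,\ell^Tw$. Let $T_\phi$ be its restriction to this subspace. There, by Lemma~\ref{lem:lin} iii), $w$ is a linear function of $(G,u,x_1)$.

For $\phi=0$, Lemma~\ref{lem:lin} iv) shows that the fixed points of $T_0$ correspond bijectively to the pairs $(x_1,u_1)\in\Lambda\times\Lambda^\perp$. The eigenvalue $1$ is semisimple by Assumption~\ref{A2}, so its multiplicity is exactly two.

For small $\phi\ne0$, we have $\|x_1-x_2\|+\|u_1+u_2\|\le C\|G\|$. The points $x_1,x_2$ lie on the two lines and $u_1,u_2$ are normal to them. Hence $\|x_1\|+\|u\|\le C\|G\|/|\phi|$, and so $\|w\|\le C\|G\|/|\phi|$. Thus all singular values of $I-T_\phi$ are at least $c|\phi|$. By continuity, all but two are at least $c$. It follows that $|\det(I-T_\phi)|\ge c\phi^2$.

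The function $\chi(\zeta,\phi)=\det(\zeta I-T_\phi)$ is analytic. It is even in $\phi$, as one sees by reflecting in $\Lambda$. Therefore $\phi^{-2}\chi(1+\phi s,\phi)$ is analytic in $(s,\phi)$ and equals $as^2+b$ at $\phi=0$, with $a$ and $b$ real. The two preceding paragraphs show that $a\ne0$ and $b\ne0$. By the implicit function theorem, $T_\phi$ has eigenvalues $1\pm\phi\sqrt{-b/a}+O(\phi^2)$. If $b/a<0$, one of them has modulus greater than one, contrary to Assumption~\ref{A2}. So there is an eigenvalue $\zeta=1+\mathrm i\nu\phi+O(\phi^2)$ with $\nu>0$, and $|\zeta|\ge1-C\phi^2$. For $\phi=N^{-1/2}$ we obtain
\[
\|(I-T_\phi)T_\phi^N\|\ge|1-\zeta|\,|\zeta|^N\ge c/\sqrt N .
\]
Since $\dist_{W^\star}(w^0)\le\|w^0\|$, a vector that attains this norm has the required property.
\end{proof}

Consequently, under Assumptions~\ref{A1} and~\ref{A2}, the worst-case residual on $\cF(L)$ is $O(1/N)$ if and only if at most one $L_i$ is infinite.

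Theorem~\ref{thm:main} also needs the smooth terms to be gradients, and not merely cocoercive operators. Let $U_\phi$ be the rotation of the plane by $\phi$. The operator $B=(I-U_\phi)/(2\beta)$ is $\beta$-cocoercive. For $B$ and the zero operator, unrelaxed DRS is $T=(I+\gamma B)^{-1}$, with an eigenvalue $1+\mathrm i\gamma\phi/(2\beta)+O(\phi^2)$. As above, its worst-case residual is of order $1/\sqrt N$. So \cite[Conjecture 1]{AZ} fails as stated. When $B$ is a gradient, Theorem~\ref{thm:main} gives the conjectured order for all $\gamma>0$ and $\lambda\in(0,2)$.

\section{Linear convergence of frugal splitting methods}\label{sec:lin}
In this section, we study the error bound condition used for DRS in \cite{PVZ,AZ}.

\begin{definition}
Let $W\subseteq\cH^d$ satisfy $T(W)\subseteq W$. The operator $T$ satisfies the error bound condition on $W$ with modulus $\mu>0$ if
\begin{equation}\label{EB}
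\dist_{W^\star}(w)\le\mu\|w-Tw\|\qquad\text{for all }w\in W.
\end{equation}
\end{definition}

For DRS, \cite[Theorem 3]{AZ} shows that under \eqref{EB} the distance to $W^\star$ is halved in $O(\mu^2)$ iterations. The converse in \cite[Proposition 1]{AZ} only excludes contraction factors below $1-1/\mu$. This quadratic gap cannot be removed in general: for two lines at an angle $\phi$, unrelaxed DRS has $\mu=1/\sin\phi$ and contraction factor $\cos\phi$. With at most one nonsmooth term, the gap closes for every method of our class.

\begin{theorem}\label{thm:lin}
Let the assumptions of Theorem~\ref{thm:main} hold, with its constant $K$. Consider a solvable instance in $\cF(L)$ and a set $W$ with $T(W)\subseteq W$.
\begin{enumerate}[label=\roman*)]
\item If \eqref{EB} holds, then $\dist_{W^\star}(T^nw)\le\frac12\dist_{W^\star}(w)$ for all $w\in W$ and $n\ge2K\mu$.
\item If $\dist_{W^\star}(T^nw)\le\frac12\dist_{W^\star}(w)$ for some $n\geq1$ and all $w\in W$, then \eqref{EB} holds with $\mu=2Kn$.
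\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $K\ge1$. Let $w^0=w$. For i), \eqref{EB} and \eqref{main1} give $\dist_{W^\star}(w^n)\le\mu r_n\le K\mu\dist_{W^\star}(w)/n$. For ii), \eqref{main1} gives $\|w-w^n\|\le\sum_{k<n}r_k\le Knr_0$. Hence $\dist_{W^\star}(w)\le Knr_0+\frac12\dist_{W^\star}(w)$.
\end{proof}

\section{Convex composite optimization problem}\label{sec:comp}
We now turn to particular classes of methods.

\subsection{Fej\'er monotone methods}
We call a method \emph{Fej\'er monotone} on $\cF(L)$ if $\|Tw-w^\star\|\le\|w-w^\star\|$ for all instances in $\cF(L)$, all $w$ and all $w^\star\in W^\star$. Weighted Euclidean norms on the $d$ state variables are covered by a change of coordinates. For these methods we can identify the leading constant in \eqref{main2}. The proof moves the comparison point along the trajectory, a technique of \cite{ZG}; the fraction $1/(2\tau+1)$ below is the one used for DRS in \cite{LH}.

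\begin{theorem}\label{thm:const}
Let the assumptions of Theorem~\ref{thm:main} hold, and let the method be Fej\'er monotone on $\cF(L)$. With $\eta$ and $\ell$ from Lemma~\ref{lem:lin},
\[
\sup\frac{F(y^N)-F^\star}{\|w^0-w^\star\|^2}=\frac{\|\ell\|^2}{4\eta N}\big(1+O(N^{-1/2})\big),
\]
where the supremum is over all solvable instances in $\cF(L)$, all $w^\star\in W^\star$ and all $w^0\ne w^\star$.
\end{theorem}
\begin{proof}
The instance with all $f_i=0$ shows that $\|E\|\le1$. Hence $E^T\ell=\ell$ implies $E\ell=\ell$. The lower bound follows from Proposition~\ref{prop:lower} with $p=\ell/\|\ell\|^2$.

For the upper bound, let $\varepsilon_k=Cr_k^2$ with the constant of \eqref{star}. If $(\bar z,\bar\Phi)$ is a convex combination of $(z^\star,F^\star)$ and pairs $(z^j,\Phi_j+\varepsilon_j)$, then \eqref{star} gives
\begin{equation}\label{comb}
\Phi_k\le\bar\Phi+\ip{g^k}{z^k-\bar z}+\varepsilon_k .
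\end{equation}
Let $n=\lceil\sqrt N\rceil$ and $(\bar z^n,\bar\Phi_n)=(z^\star,F^\star)$. For $n\le k<N$, put $\tau=N-k$, $t=1/(2\tau+1)$ and
\[
(\bar z^{k+1},\bar\Phi_{k+1})=(1-t)(\bar z^k,\bar\Phi_k)+t(z^k,\Phi_k+\varepsilon_k).
\]
Let $h^k=z^k-\bar z^k$ and $\Psi_k=\bar\Phi_k+\|h^k\|^2/(4\eta(N-k+1))$. By \eqref{comb} and Lemma~\ref{lem:lin} i),
\[
\bar\Phi_{k+1}\le\bar\Phi_k+t\ip{g^k}{h^k}+2t\varepsilon_k,\qquad h^{k+1}=(1-t)h^k-\eta g^k .
\]
Since $(1-t)/(2\tau)=t$, the terms in $\ip{g^k}{h^k}$ cancel in $\Psi_{k+1}$. Since $(1-t)^2/\tau\le1/(\tau+1)$, we get $\Psi_{k+1}\le\Psi_k+Cr_k^2/\tau$. Also, \eqref{FPhi}, \eqref{comb} and Young's inequality give $F(y^N)\le\Psi_N+Cr_N^2$. Therefore
\[
F(y^N)-F^\star\le\frac{\|z^n-z^\star\|^2}{4\eta(N-n+1)}+C\sum_{k=n}^N\frac{r_k^2}{N-k+1}.
\]
Let $R=\|w^0-w^\star\|$. Fej\'er monotonicity gives $\|z^n-z^\star\|\le\|\ell\|R$, and Theorem~\ref{thm:main} gives $r_k\le KR/k$. Splitting the last sum at $N/2$ bounds it by $CR^2\big(\frac1{nN}+\frac{\log(N+1)}{N^2}\big)\le CR^2N^{-3/2}$.
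\end{proof}

An averaged operator with a fixed point is Fej\'er monotone and its steps tend to zero \cite{BC}. Thus Theorems~\ref{thm:main},~\ref{thm:lin} and~\ref{thm:const} apply to the averaged resolvent splittings of \cite{Ryu,MT} whenever at most one term is nonsmooth. For two familiar methods the conclusion is as follows.

\begin{corollary}\label{cor:DRS}
Consider DRS \eqref{DRS} with $L_2<\infty$, $\gamma>0$ and $\lambda\in(0,2)$. Alternatively, consider the Davis--Yin method with $L_2,L_3<\infty$, a gradient step on $f_3$, $0<\gamma L_3<2$ and $0<\lambda<2-\gamma L_3/2$. In both cases \eqref{main1} holds, and the worst-case objective error is
\[
\frac{\|w^0-w^\star\|^2}{4\gamma\lambda N}\big(1+O(N^{-1/2})\big).
\]
\end{corollary}
\begin{proof}
The Davis--Yin method is $x_2=x_3=w-\gamma u_2$, $x_1=x_2-\gamma g$, $Tw=w-\gamma\lambda g$, and DRS is the case without $f_3$. So Assumption~\ref{A1} holds, $\ell=1$ and $\eta=\gamma\lambda$. The operators are averaged under the stated conditions \cite{BC,DY3}, and these conditions remain true when $L$ is slightly enlarged.
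\end{proof}

In particular, the leading term of \cite[Conjecture 2]{AZ} is correct for every stepsize and every relaxation factor in $(0,2)$. We do not prove the conjectured formula for finite $N$; see \cite{LH} for ranges in which it holds.

\subsection{Methods with momentum}
Theorem~\ref{thm:main} says the most for methods that are not nonexpansive, because a simple energy estimate now yields the exact order of the last iterate. Consider the accelerated DRS algorithm of \cite[Algorithm 3]{AZ} with $\lambda=1$ and a constant momentum $\alpha$:
\begin{equation}\label{IDRS}
\begin{aligned}
x_2^k&=\prox_{\gamma f_2}(p^k),&\qquad y^k&=\prox_{\gamma f_1}(2x_2^k-p^k),\\
q^{k+1}&=p^k+y^k-x_2^k,&\qquad p^{k+1}&=q^{k+1}+\alpha(q^{k+1}-q^k).
\end{aligned}
\end{equation}
Its state is $w=(p,q)$. For $\alpha\in(\frac12,1)$, there is no norm on the state in which it is Fej\'er monotone for all instances. To see this, let $f_2=0$ and start from $(1,1)$. Take one step with $f_1$ the indicator of $\{0\}$, and then continue with $f_1=0$. The state tends to $-\frac\alpha{1-\alpha}(1,1)$, although the origin is a fixed point of both instances.

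\begin{corollary}\label{cor:mom}
Let $L_1=\infty$, $0<\gamma L_2<\frac14$ and $\alpha\in[0,1)$. Then the conclusions of Theorems~\ref{thm:main} and~\ref{thm:lin} hold for \eqref{IDRS}.
\end{corollary}
\begin{proof}
We scale the functions so that $\gamma=1$. Then $x_2^k-y^k=g^k$ and $q^{k+1}=p^k-g^k=y^k+u_2^k$. At a fixed point $p=q$ and $g=0$, so Assumption~\ref{A1} holds. For Assumption~\ref{A2}, it suffices to show that the steps tend to zero when $f_2$ is $\frac14$-smooth.

Put $h^k=q^{k+1}-q^k$. For $k\geq1$, identity \eqref{ident} with $w=w^k$ and $w'=w^{k-1}$ gives
\begin{align*}
\Phi_{k-1}-\Phi_k+\ip{g^k}{h^k}&\ge2\|u_2^{k-1}-u_2^k\|^2-\ip{u_2^{k-1}-u_2^k}{g^{k-1}+g^k}\\
&\ge-\tfrac14\big(\|g^{k-1}\|^2+\|g^k\|^2\big).
\end{align*}
Since $h^k+g^k=\alpha h^{k-1}$, we have $2\ip{g^k}{h^k}=\alpha^2\|h^{k-1}\|^2-\|h^k\|^2-\|g^k\|^2$. Therefore
\[
\Phi_k+\tfrac14\|g^k\|^2+\tfrac12\|h^k\|^2\le\Phi_{k-1}+\tfrac14\|g^{k-1}\|^2+\tfrac{\alpha^2}2\|h^{k-1}\|^2 .
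\]
By smoothness, $\Phi_k+\frac14\|g^k\|^2\ge F(y^k)\ge F^\star$. So $\sum_k\|h^k\|^2<\infty$, and $w^{k+1}-w^k\to0$.
\end{proof}

The same conclusions hold for the proximal heavy-ball method
\[
q^{k+1}=\prox_{\gamma f_1}\big(q^k-\gamma\nabla f_2(q^k)+\alpha(q^k-q^{k-1})\big)
\]
with $\alpha\in[0,1)$ and $0<\gamma L_2<2(1-\alpha)$. Indeed, $F(q^k)+\frac\alpha{2\gamma}\|q^k-q^{k-1}\|^2$ decreases in each step by at least $\big(\frac{1-\alpha}\gamma-\frac{L_2}2\big)\|q^{k+1}-q^k\|^2$ \cite{OCBP}, which gives Assumption~\ref{A2}.

We end with three questions that our argument leaves open. Does Theorem~\ref{thm:main} hold with $\theta=1$? Does it hold if convergence is assumed only in each finite dimension separately? Does it extend to methods that evaluate a term several times per iteration?

\begin{thebibliography}{99}\small
\bibitem{AZ} H. Abbaszadehpeivasti and M. Zamani. On the convergence rate of the Douglas--Rachford splitting algorithm. arXiv:2509.06676, 2025.
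\bibitem{AS} Y. Arjevani and O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. \emph{ICML}, 2016.
\bibitem{ALM} D. Azagra, E. Le Gruyer and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. \emph{J. Funct. Anal.} 274, 2018.
\bibitem{BC} H. H. Bauschke and P. L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.
\bibitem{Brezis} H. Br\'ezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\bibitem{DY16} D. Davis and W. Yin. Convergence rate analysis of several splitting schemes. In \emph{Splitting Methods in Communication, Imaging, Science, and Engineering}. Springer, 2016.
\bibitem{DY17} D. Davis and W. Yin. Faster convergence rates of relaxed Peaceman--Rachford and ADMM under regularity assumptions. \emph{Math. Oper. Res.} 42, 2017.
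\bibitem{DY3} D. Davis and W. Yin. A three-operator splitting scheme and its optimization applications. \emph{Set-Valued Var. Anal.} 25, 2017.
\bibitem{DT} Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. \emph{Math. Program.} 145, 2014.
\bibitem{GPD} N. Golowich, S. Pattathil and C. Daskalakis. Tight last-iterate convergence rates for no-regret learning in multi-player games. \emph{NeurIPS}, 2020.
\bibitem{GTD} B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
\bibitem{LRP} L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.} 26, 2016.
\bibitem{LM} P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.} 16, 1979.
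\bibitem{LH} K. Liu and J. Hu. Sharp last-iterate objective bounds for Douglas--Rachford splitting. arXiv:2612.01305, 2026.
\bibitem{MT} Y. Malitsky and M. K. Tam. Resolvent splitting for sums of monotone operators with minimal lifting. \emph{Math. Program.} 201, 2023.
\bibitem{MeT} A. Megretski and S. Treil. Power distribution inequalities in optimization and robustness of uncertain systems. \emph{J. Math. Systems Estim. Control} 3, 1993.
\bibitem{MBG} M. Morin, S. Banert and P. Giselsson. Frugal splitting operators: representation, minimal lifting, and convergence. \emph{SIAM J. Optim.} 34, 2024.
\bibitem{OCBP} P. Ochs, Y. Chen, T. Brox and T. Pock. iPiano: inertial proximal algorithm for nonconvex optimization. \emph{SIAM J. Imaging Sci.} 7, 2014.
\bibitem{PVZ} J. Pe\~na, J. C. Vera and L. F. Zuluaga. Linear convergence of the Douglas--Rachford algorithm via a generic error bound condition. Preprint, 2021.
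\bibitem{Ryu} E. K. Ryu. Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. \emph{Math. Program.} 182, 2020.
\bibitem{SZ} O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. \emph{ICML}, 2013.
\bibitem{THG} A. B. Taylor, J. M. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.} 161, 2017.
\bibitem{UBTG} M. Upadhyaya, S. Banert, A. B. Taylor and P. Giselsson. Automated tight Lyapunov analysis for first-order methods. \emph{Math. Program.} 209, 2025.
\bibitem{ZG} M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. \emph{SIAM J. Optim.} 35, 2025.
\end{thebibliography}

\end{document}
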